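# Exact High-Rate Distortion of Distributed Compressed Sensing with Arbitrary Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated sparse sources are measured with a Gaussian matrix and encoded separately at $R$ bits per measurement. Coluccia, Roumy and Magli described this system by oracle rate–distortion functions that decay as $2^{-2R}$. We optimize over all encoders and decoders. When each sensor takes more measurements than its source has nonzero coefficients, we find the least high-rate distortion, including its constant. It decays as $2^{-2R\delta/d}$, where $\delta$ is the sampling ratio and $d<\delta$ is a conditional information dimension. For any number of sensors, it equals the distortion of a single encoder that sees every source. We then treat a sensor with too few measurements to recover its own source. With side information at the decoder the exponent survives, and we bound the loss in closed form. For Gaussian components and arbitrarily small measurement noise, we prove that a loss is unavoidable. For equal variances we determine it exactly when the source has full support or the encoder is told the support. The converse rests on an entropic version of the Welch bound.

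## I. Introduction

Sensors that monitor one physical phenomenon record signals that are sparse and resemble each other. Each sensor pays for the bits it sends and cannot consult its neighbors. Distributed compressed sensing (DCS) [2] models such signals as a common component plus innovations, and acquires them by random projections. The question for the designer is how small the distortion can be for a given number of bits.

For one source, direct quantization of compressed sensing (CS) measurements is inefficient [3]. Non-monotone quantizers [4] and re-encoded noise shaping [5] improve the decay of the error, and random spherical codes are analyzed in [6]. With enough measurements, an encoder can do as well as one that sees the source [7]. The high-rate constant of such an encoder is known for mixed and affinely singular distributions [8], [9]. Lower bounds from support side information appear in [10].

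For several sources, the required numbers of measurements are governed by information dimensions [11], [12], and practical syndrome coders are available [13]. Zamir and Berger [14] showed that separate encoding costs no sum rate at high resolution when the sources have a joint density; see [15] for a recent low-distortion result. Jointly sparse sources have no joint density, and no encoder knows which of its coefficients are shared.

The closest work is that of Coluccia, Roumy and Magli [1]. They code the measurements as Gaussian sequences and reconstruct by least squares on a known support. Their main result [1, Theorem 9] gives distortions proportional to $2^{-2R}$, in which side information (SI) saves a constant number of bits. It is presented as the best performance of any DCS scheme.

In this paper we place no restriction on the scheme. First, in the regime of [1], we determine the optimal high-rate distortion for any number of encoded sources, with or without SI. Its exponent is strictly larger than that of [1], so the formulas there describe one architecture and do not bound all schemes. Second, we show that the same exponent is achievable when the encoder cannot recover its source, a regime excluded in [1]. Third, we prove a converse for that regime which covers nonlinear, matrix-dependent encoders. The loss involves the Jacobi (MANOVA) ensemble, which Haikin and Zamir [16] met in analyzing a linear coding scheme for sources with erasures.

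Section II collects background. Sections III and IV state the results, Section V evaluates them, and Section VI concludes. Complete proofs are in the appendices.

## II. Background

### A. Notation and definitions

For an index set $T$, $\mathbf A_T$ is a column submatrix and $\boldsymbol\theta_T$ is a subvector. The pseudo-inverse is $\mathbf A^\dagger$, and $\|\cdot\|$ is the Euclidean or operator norm. Entropies are in nats, and $h_b$ is the binary entropy. "With high probability" (w.h.p.) refers to signal length $N\to\infty$. The constant $C$ may change from line to line.

### B. Source coding with side information

We use three known facts.

**(F1)** *Berger–Tung coding* [17]. Let $X=(X_j)_j$ and the decoder's SI $Y$ form a finite-alphabet memoryless source. Let $U_j$ be generated from $X_j$ by independent test channels with finite outputs. Then separate encoders with any sum rate above $I(X;U|Y)$ asymptotically achieve the distortion of any estimator $g(U,Y)$.

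**(F2)** *Poisson matching* [18, Lemma 2 and proof of Theorem 3]. Let the encoder's data determine a density $p$, and the decoder's data a density $q$, with respect to the same $\sigma$-finite measure on a Polish space. Using common randomness, the encoder can draw $U\sim p$ and send one of $L$ messages so that the decoder recovers $U$ except with probability at most $\mathbb E\min\{1,p(U)/(Lq(U))\}$.

**(F3)** *Semicontinuity.* Relative entropy, and hence mutual information, is lower semicontinuous under convergence in law. Taking a Gaussian reference measure shows that $\limsup h(U_k|Y_k)\le h(U|Y)$ whenever $(U_k,Y_k)\to(U,Y)$ in law and $\mathbb E\|U_k\|^2\to\mathbb E\|U\|^2<\infty$.

### C. Compressed sensing

Let $\mathbf A\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1/M)$ entries, with $M/N\to\delta\in(0,1)$. A given column submatrix whose aspect ratio stays away from one has singular values in $[1/C,C]$ w.h.p. We also need a uniform bound of the kind used in [11].

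**(F4)** For each $\rho<1$ there is $c>0$ with the following property. Take at most $3^N$ subspaces of dimension at most $\rho M$, independent of $\mathbf A$. Then w.h.p. $\|\mathbf A\mathbf v\|\ge c\|\mathbf v\|$ on all of them.

Indeed, $\|\mathbf A\|\le C$ w.h.p., and each unit sphere has a $(c/C)$-net of size at most $(3C/c)^{\rho M}$. A unit vector satisfies $\|\mathbf A\mathbf v\|\le2c$ with probability at most $(2c\sqrt e)^M$. The union bound tends to zero for small $c$.

## III. Rate–Distortion Function of Overmeasured Distributed Compressed Sensing

### A. System model

We use the memoryless form of the model in [1]. The sparsity levels are then random, and their ratios converge almost surely.

**Definition 1** *(Correlated sparse vectors).* For $1\le j\le J$, let $\mathbf x_j=\boldsymbol\Psi\boldsymbol\theta_j$ and $\boldsymbol\theta_j=\boldsymbol\theta_{\mathsf C}+\boldsymbol\theta_{\mathsf I,j}$, with $\boldsymbol\Psi$ a fixed orthogonal matrix. The $N$ coordinates are i.i.d. At each coordinate, a random pattern with arbitrary law specifies which of the $J+1$ components are nonzero. Their amplitudes are independent of each other and of the pattern. Each has a density, a finite second moment and a finite differential entropy.

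Let $\gamma_j$, $\gamma_{\mathsf C}$ and $\gamma_{\mathsf I,j}$ be the probabilities that an entry of the corresponding vector is nonzero. The overmeasuring rates and overlaps of [1] are $\mu_j=\delta/\gamma_j$ and $\omega_{\mathsf I,j}=\gamma_{\mathsf I,j}/\gamma_j$.

**Definition 2** *(Schemes).* The sources in a set $\mathcal E$ are encoded, and the others are SI at the decoder. Sensor $j\in\mathcal E$ observes
$$\mathbf y_j=\mathbf A\boldsymbol\theta_j+\sqrt\eta\,\mathbf e_j .$$
Here $\mathbf A$, the product of the Gaussian sensing matrix and $\boldsymbol\Psi$, is as in Section II-C, and $\mathbf e_j$ is independent standard Gaussian noise. The sensor sends an arbitrary function of $(\mathbf y_j,\mathbf A)$. The product of the message alphabet sizes is at most $2^{MR}$. The decoder knows the message tuple $W$, the matrix and the SI. We denote by $D_N(R)$ the infimum of $\frac1N\sum_{j\in\mathcal E}\mathbb E\|\widehat{\mathbf x}_j-\mathbf x_j\|^2$ over all schemes.

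Every statement about $D(R)$ holds for both $\liminf_ND_N(R)$ and $\limsup_ND_N(R)$. The setting of [1] has $\eta=0$, $\mathcal E=\{1\}$ and $\mu_1>1$.

Write one coordinate of $(\boldsymbol\theta_j)_j$ as $(X,Y)$, where $X$ collects the encoded sources and $Y$ the SI. Given the pattern, $(X,Y)$ has a density on a linear subspace of $\mathbb R^J$.

**Definition 3** *(State, dimension and entropy).* The *state* $\tau$ is that subspace. Its *fiber* is the affine set $\{x:(x,Y)\in\tau\}$. Let $d$ be the mean dimension of the fiber, assumed positive. Put
$$\mathsf H=H(\tau|Y)+h(X|\tau,Y),$$
where the differential entropy refers to Euclidean volume on the fiber and is zero for a point.

Almost surely, $\tau$ is the smallest state containing $(X,Y)$, so it is a function of $(X,Y)$. Also, $\mathsf H$ is finite. Given the pattern, the entropies of $(X,Y)$ and of $Y$ on their subspaces are bounded above by the second moments. They are bounded below by conditioning on redundant amplitudes. Finite mixtures preserve finiteness.

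### B. Rate–distortion function of the reconstruction

**Theorem 4** *(Exact high-rate distortion).* Define
$$D^\star(R)=\frac d{2\pi e}\,e^{2\mathsf H/d}\,2^{-2R\delta/d}.\tag{1}$$
If $\eta=0$ and $\mu_j>1$ for all $j\in\mathcal E$, then
$$\lim_{R\to\infty}\frac{D(R)}{D^\star(R)}=1 .$$
The lower bound $\liminf D/D^\star\ge1$ holds for all $\delta$ and $\eta$, even for one encoder that sees all $J$ sources.

**Sketch of proof.** An accurate reconstruction must almost determine the states and must locate $X$ in its fiber. These two tasks give the two terms of $\mathsf H$. In the other direction, each sensor recovers its source and uses a white Gaussian test channel. White noise is isotropic on every fiber at once, so the sensors need not know the state. See Appendix A. $\square$

For $J=1$, (1) is the known constant of [8]. The new content is that separate encoders without the SI attain it.

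For a comparison with [1], let $\mathbf x_2$ be SI for $\mathbf x_1$. Suppose that the three components have disjoint supports and $\mathcal N(0,\sigma_\theta^2)$ amplitudes. Then $d=\gamma_{\mathsf I,1}$ and
$$D^\star(R)=\gamma_{\mathsf I,1}\,\sigma_\theta^2\,e^{2H(\tau|Y)/\gamma_{\mathsf I,1}}\;2^{-2R\mu_1/\omega_{\mathsf I,1}},\tag{2}$$
where
$$H(\tau|Y)=(1-\gamma_2)\,h_b\!\Big(\frac{\gamma_{\mathsf I,1}}{1-\gamma_2}\Big)+\gamma_2\,h_b(\omega_{\mathsf I,2}).$$
Overmeasuring multiplies the exponent by $\mu_1$, and the SI multiplies it again by $1/\omega_{\mathsf I,1}$. The Gaussian law used in [1] arises from averaging over the matrix. The decoder knows the matrix, and given the matrix the measurements lie in a union of lower-dimensional subspaces.

## IV. Rate–Distortion Functions of Undermeasured Distributed Compressed Sensing

### A. System model

Let $J=2$ and $\mathcal E=\{1\}$, so that $d=\mathbb P(X\notin\{0,Y\})$. When $d<\delta<\gamma_1$, the sensor cannot recover its source, and the scheme of Theorem 4 is unavailable.

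The noise variance $\eta$ may depend on $R$, but not on $N$. Let $D^{\rm oracle}(R)\le D(R)$ be the optimal distortion when the *encoder* is also told the support of $\boldsymbol\theta_1$. Define the strictly decreasing function
$$G(a)=(1-d/a)^{-a/d},\qquad a>d .$$

### B. Achievable distortion

**Theorem 5** *(Achievability).* Let $\delta>d$ and $0\le\eta=o(D^\star(R))$. As $R\to\infty$:

1. $\limsup D/D^\star\le G(\delta)/G(1)$.
2. If $\mu_1<1$, then $\limsup D^{\rm oracle}/D^\star\le G(\delta)/G(\gamma_1)$.
3. If $\mu_1>1$, then $D/D^\star\to1$.

**Sketch of proof.** The encoder whitens its measurements and conveys them through a Gaussian test channel. The decoder searches over states by least squares. The rate involves the determinant of a Jacobi matrix, and the distortion involves the trace of its inverse. See Appendix B. $\square$

### C. Converse

**Theorem 6** *(Unavoidable loss).* Suppose that no innovation is nonzero where the common component is nonzero. Let the amplitudes of $\boldsymbol\theta_{\mathsf C}$ and $\boldsymbol\theta_{\mathsf I,1}$ be centered Gaussian, with standard deviations $\sigma_{\mathsf C}\ge\sigma_{\mathsf I,1}$. Put $\bar\gamma=d+\gamma_{\mathsf C}\sigma_{\mathsf I,1}/\sigma_{\mathsf C}$. If $d<\delta<\bar\gamma$, then for every choice of $\eta=\eta(R)>0$,
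$$\liminf_{R\to\infty}\frac{D(R)}{D^\star(R)}\ge\liminf_{R\to\infty}\frac{D^{\rm oracle}(R)}{D^\star(R)}\ge\frac{G(\delta)}{G(\bar\gamma)}>1 .$$

**Sketch of proof.** To attain $D^\star$, the coefficients unknown to the decoder must be nearly independent given the message. Their score vector lies close to a subspace determined by $\mathbf A$. Welch's bound [19] says that many vectors in few dimensions must be correlated. We prove an analogue for conditional mutual information and integrate it over the number of unknown coefficients. See Appendices C and D. $\square$

For equal variances, $\bar\gamma=\gamma_1$, and Theorems 5 and 6 meet.

**Corollary 7** *(Exact loss).* In Theorem 6, let $\sigma_{\mathsf C}=\sigma_{\mathsf I,1}$ and $0<\eta=o(D^\star(R))$. Then
$$\lim_{R\to\infty}\frac{D^{\rm oracle}(R)}{D^\star(R)}=\frac{(1-\omega_{\mathsf I,1})^{1/\omega_{\mathsf I,1}}}{(1-\omega_{\mathsf I,1}/\mu_1)^{\mu_1/\omega_{\mathsf I,1}}}.$$
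If $\gamma_1=1$, the same limit holds for $D/D^\star$. In general, the limit points of $D/D^\star$ lie between this value and $G(\gamma_1)/G(1)$ times this value.

The loss is due to undermeasuring. By part 3 of Theorem 5, the same noise costs nothing when $\mu_1>1$.

## V. Numerical Results

We evaluate the asymptotic formulas at the second parameter set of [1], taking disjoint supports. Thus $\gamma_{\mathsf C}=16/1024$ and $\gamma_{\mathsf I,j}=8/1024$, with standard Gaussian amplitudes.

At $\delta=1/4$, the joint-reconstruction oracle of [1] has distortion about $2^{-11.2-2R}$. The optimal asymptote (2) is about $2^{15.3-64R}$.

The table gives the high-rate loss relative to $D^\star$ at smaller sampling ratios, in the setting of Corollary 7.

| $1024\,\delta$ | 10 | 12 | 16 | 20 | above 24 |
|---|---|---|---|---|---|
| Oracle encoder, exact (dB) | 3.45 | 1.87 | 0.74 | 0.26 | 0 |
| Unaided encoder, upper bound (dB) | 4.38 | 2.80 | 1.66 | 1.19 | 0 |

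The first row also bounds the unaided encoder from below. Its optimum is therefore known to within $0.93$ dB throughout the undermeasured range, although the loss diverges as $\delta\downarrow d$.

## VI. Conclusions

We have determined the exponent and the constant of the best high-rate DCS scheme in the overmeasured regime, for any number of sensors. In the undermeasured regime with SI, the exponent is unchanged and a constant loss appears.

Some questions remain open. For an unaided encoder with $\delta<\gamma_1<1$, we only bracket the loss. Theorem 6 allows arbitrarily small noise, but its proof does not cover $\eta=0$. We have also made no attempt to limit the complexity of the schemes.

## Appendix A: Proof of Theorem 4

Put $r=\delta R\ln2$ and $r^\star(D)=\mathsf H-\frac d2\ln(2\pi eD/d)$. Then
$$D/D^\star(R)=e^{2(r-r^\star(D))/d}.$$
It therefore suffices, here and in the other appendices, to compare the required rate with $r^\star(D)$ as $D\to0$.

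**Converse.** Consider a scheme with distortion at most $D$. Let $\widehat X$ be the reconstruction at a uniformly random coordinate, so that $\mathbb E\|X-\widehat X\|^2\le D$. Let $\epsilon(D)$ be the supremum of $H(\tau|Y,\widehat X)$ under this constraint. Since $\tau$ is a function of $(X,Y)$, (F3) gives $\epsilon(D)\to0$. The chain rule yields
$$H(W)\ge N\big(H(\tau|Y)-\epsilon(D)\big)+H(W|\tau^N,Y^N,\mathbf A).\tag{3}$$
The last term is at least
$$I(X^N;W|\tau^N,Y^N,\mathbf A)\ge N\big[h(X|\tau,Y)-h(X|\widehat X,\tau,Y)\big].$$
On each fiber, compare the conditional law of $X$ with a white Gaussian of variance $D/d$ centered at the projection of $\widehat X$. This gives $h(X|\widehat X,\tau,Y)\le\frac d2\ln(2\pi eD/d)$. Hence $r\ge r^\star(D)-\epsilon(D)$. Nothing was assumed about the encoder.

**Rate of the test channel.** Let $U=X+\sigma Z$ with $Z$ standard Gaussian. Let $P_\tau$ project onto the direction space of the fiber. By (F3), as $\sigma\to0$,
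$$\begin{aligned}I(X;U|Y)&\le H(\tau|Y)+h(P_\tau U|\tau,Y)-\tfrac d2\ln(2\pi e\sigma^2)\\&\le\mathsf H-\tfrac d2\ln(2\pi e\sigma^2)+o(1).\end{aligned}$$

**Distortion of the test channel.** Fix $\kappa>0$. Among the states whose fiber over $Y$ passes within $\kappa\sigma$ of $U$, choose one of least dimension and project $U$ onto its fiber. If there is none, return $U$. The error is always at most $(\kappa+\|Z\|)\sigma$.

Almost surely, each state that does not contain $\tau$ has a fiber that is empty or at positive distance from $X$. States that strictly contain $\tau$ have larger dimension. So on $\{\|Z\|\le\kappa\}$ the rule selects $\tau$ for all small $\sigma$, and the error is $\sigma P_\tau Z$. The reverse Fatou lemma gives
$$\limsup_{\sigma\to0}\sigma^{-2}\operatorname{mmse}(X|U,Y)\le d+4\,\mathbb E\big[\|Z\|^2;\|Z\|>\kappa\big].$$
Letting $\kappa\to\infty$, we obtain distortion $D$ with $I(X;U|Y)\le r^\star(D)+o(1)$.

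**Coding.** Fix $\sigma$ and approximate the estimator in $L^2$ by a bounded continuous function. Let $[\cdot]$ run through finite scalar quantizers with $[x]\to x$ and $|[x]|\le|x|$. Put $U'=[X]+\sigma Z$, and apply (F1) to $([X],[Y])$ with auxiliary variable $[U']$. The required rate is at most $h(U'|[Y])-h(\sigma Z)$. By (F3), its upper limit is at most $I(X;U|Y)$. The distortion converges to that of the continuous estimator, and $[X]\to X$ in $L^2$.

Finally, $\mu_j>1$ implies that $\boldsymbol\theta_j$ has fewer than $M$ nonzero entries w.h.p. Almost surely, no set of fewer than $M$ columns that misses part of the support spans $\mathbf y_j$. Thus $\boldsymbol\theta_j$ is the unique sparsest solution, and sensor $j$ can compute it and apply the code. Failures contribute $o(1)$ to the distortion, because the estimator is bounded and $\|\boldsymbol\theta_j\|^2/N$ is uniformly integrable. $\square$

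## Appendix B: Proof of Theorem 5

Write $\boldsymbol\theta=\boldsymbol\theta_1$. Give coordinate $i$ the label "$0$" if $\theta_i=0$, the label "$=$" if $\theta_i=Y_i\ne0$, and the label "$*$" otherwise. Given $Y_i$, the label and the state determine each other. A label string $\ell$ defines an affine space $\mathcal L_\ell$, whose entries are respectively $0$, $Y_i$, or free. Let $T$ be the true set of stars and $k=|T|$. Then $|k-dN|\le N^{2/3}$ w.h.p.

We take $\sigma^2$ proportional to $D^\star(R)$, so that $\eta=o(\sigma^2)$. The symbol $o_\sigma(1)$ denotes a quantity that vanishes as $R\to\infty$, after $N\to\infty$.

**Step 1: preprocessing.** The encoder computes a vector $\mathbf Q\boldsymbol\theta+\mathbf w$. Here $\mathbf Q$ has $m$ orthonormal rows, its columns are indexed by a set $\Omega$ containing the support, and $\|\mathbf w\|^2\le C\eta N$ w.h.p.

In part 1, $\Omega$ contains all indices. In part 2, it is the support. In both, the encoder multiplies $\mathbf y_1$ by $(\mathbf A_\Omega\mathbf A_\Omega^{\mathsf T})^{-1/2}$.

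In part 3, $\mathbf Q=\mathbf I_N$. The encoder fits $\mathbf y_1$ by least squares over vectors with at most $\gamma_1N+N^{2/3}$ nonzero entries. Its error satisfies $\|\mathbf A\mathbf w\|\le2\sqrt\eta\|\mathbf e_1\|$ w.h.p., and (F4) bounds $\|\mathbf w\|$.

In the three parts, $(m/N,|\Omega|/N)$ tends to $(a,a')=(\delta,1)$, $(\delta,\gamma_1)$ and $(1,1)$, respectively.

In parts 1 and 2, rotational invariance shows that $\mathbf Q_T^{\mathsf T}\mathbf Q_T$ has the spectral law of $\mathbf W_1(\mathbf W_1+\mathbf W_2)^{-1}$. Here $\mathbf W_1,\mathbf W_2$ are independent $k\times k$ Wishart matrices with $m$ and $|\Omega|-m$ degrees of freedom. Apply Bartlett's decomposition to both determinants, and recall that the diagonal entries of $\mathbf W_1^{-1}$ have the law $1/\chi^2_{m-k+1}$. We get, in probability,
$$\frac1N\ln\det\mathbf Q_T^{\mathsf T}\mathbf Q_T\to\int_0^d\ln\frac{a-t}{a'-t}\,dt,\qquad\frac1N\operatorname{tr}(\mathbf Q_T^{\mathsf T}\mathbf Q_T)^{-1}\to d\,\frac{a'-d}{a-d}.\tag{4}$$
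These limits are immediate in part 3.

The encoder will convey $\Omega$ and $\mathbf u=\mathbf Q\boldsymbol\theta+\boldsymbol\zeta$, where $\boldsymbol\zeta=\mathbf w+\sigma\mathbf z$ and $\mathbf z$ is independent standard Gaussian. Let $\mathbf P_F$ project onto the range of $\mathbf Q_F$.

**Step 2: reconstruction.** Let $\widehat{\boldsymbol\theta}$ minimize $\|\mathbf u-\mathbf Q\boldsymbol\theta'\|$ over all $\mathcal L_\ell\subset\mathbb R^\Omega$ with at most $dN+N^{2/3}$ stars. Let $\widehat T$ be the selected set of stars.

Fact (F4) also holds for $\mathbf Q$, because $\|\mathbf Q\mathbf v\|\ge\|\mathbf A\mathbf v\|/\|\mathbf A\|$ on $\mathbb R^\Omega$. Apply it to the linear spans of the sets $\mathcal L_\ell-\boldsymbol\theta$. Since $\|\mathbf Q(\widehat{\boldsymbol\theta}-\boldsymbol\theta)\|\le2\|\boldsymbol\zeta\|$, we obtain $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le C\sigma^2N$ w.h.p.

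Let $B=\{i\notin\widehat T:\widehat\theta_i\ne\theta_i\}$. At most $C\sigma N$ coordinates have error at least $\sqrt\sigma$. At every other $i\in B$, either $|\theta_i|$ or $|\theta_i-Y_i|$ lies in $(0,\sqrt\sigma)$. The law of large numbers gives $|B|\le o_\sigma(1)N$.

We have $T\setminus\widehat T\subset B$, and hence $|\widehat T\setminus T|\le|B|+2N^{2/3}$. So the error is supported on $F=T\cup\widehat T\cup B$, with $|F\setminus T|\le\alpha N$ and $\alpha=o_\sigma(1)$.

There are at most $e^{Nh_b(\alpha)}$ such sets $F$, and each $\mathbf P_F-\mathbf P_T$ has rank at most $\alpha N$. Gaussian concentration and a union bound give $\|(\mathbf P_F-\mathbf P_T)\boldsymbol\zeta\|\le o_\sigma(1)\sigma\sqrt N$ for all of them.

The point $\boldsymbol\theta+\mathbf Q_T^\dagger\boldsymbol\zeta$ is a competitor in the minimization. Subtracting $\|(\mathbf I-\mathbf P_F)\boldsymbol\zeta\|^2$ from both squared residuals gives
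$$\|\mathbf Q(\widehat{\boldsymbol\theta}-\boldsymbol\theta)-\mathbf P_F\boldsymbol\zeta\|\le\|(\mathbf P_F-\mathbf P_T)\boldsymbol\zeta\| .$$
The triangle inequality and (F4), applied to coordinate subspaces, now yield $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta-\mathbf Q_T^\dagger\boldsymbol\zeta\|\le o_\sigma(1)\sigma\sqrt N$. By (4), w.h.p.,
$$\frac1N\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le(1+o_\sigma(1))\,\sigma^2d\,\frac{a'-d}{a-d}.\tag{5}$$

**Step 3: rate.** Fix $\varepsilon>0$. There is a conditional density $f(x|y)$, with $\ln f$ uniformly Lipschitz in $x$, such that
$$\mathbb E[-\ln f(X|Y);\ \text{label}=*]\le h(X|\tau,Y)+\varepsilon .$$
To obtain it, apply the Donsker–Varadhan formula, with bounded Lipschitz test functions $\varphi$, to the law of $(X,Y)$ given a star. Use as reference the product of a Laplace law and the marginal of $Y$. Then set $f\propto e^{-|x|+\varphi(x,y)}$. By Jensen's inequality, normalizing separately for each $y$ only improves the bound.

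For a string $\ell$, with its own $T$, $\Omega$ and $\mathbf Q$, let $q_\ell$ be the density of $\mathbf Q\boldsymbol\theta'+\sigma(\mathbf I-\mathbf P_T)\mathbf z$. Here $\boldsymbol\theta'\in\mathcal L_\ell$ has independent free entries drawn from $f$. If this does not define a density, choose $q_\ell$ arbitrarily. Mixing over $\mathbb P(\ell|Y^N)$ gives a density $q$ for $(\Omega,\mathbf u)$ that is known to the decoder.

Let $p$ be the encoder's Gaussian density for $\mathbf u$. Keeping only the true string in the mixture,
$$\begin{aligned}\ln\frac pq\le{}&-\ln\mathbb P(\ell|Y^N)-\sum_{i\in T}\ln f\big(\theta_i+(\mathbf Q_T^\dagger\boldsymbol\zeta)_i\,\big|\,Y_i\big)+\tfrac12\ln\det\mathbf Q_T^{\mathsf T}\mathbf Q_T\\&-\tfrac k2\ln(2\pi\sigma^2)-\tfrac12\big(\|\mathbf z\|^2-\sigma^{-2}\|(\mathbf I-\mathbf P_T)\boldsymbol\zeta\|^2\big).\end{aligned}$$
The last bracket is $N(d+o_\sigma(1))$. Removing $\mathbf Q_T^\dagger\boldsymbol\zeta$ from the sum changes it by $o_\sigma(1)N$. By the law of large numbers, (4) and (F2), the decoder recovers $(\Omega,\mathbf u)$ w.h.p. at rate
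$$r=\mathsf H-\frac d2\ln(2\pi e\sigma^2)+\frac12\int_0^d\ln\frac{a-t}{a'-t}\,dt+2\varepsilon+o_\sigma(1).\tag{6}$$

Project the estimate onto the ball of squared radius $2N\,\mathbb EX^2$. Uniform integrability turns (5) into a bound on the expected distortion $D$, and we can then fix the common randomness. We have
$$\int_0^d\ln\frac{a-t}{a-d}\,dt=\int_0^d\frac{t\,dt}{a-t}=d\ln G(a)-d .\tag{7}$$
Eliminating $\sigma$ from (5) and (6) therefore gives
$$r=r^\star(D)+\frac d2\ln\frac{G(a)}{G(a')}+2\varepsilon+o_\sigma(1).$$
This proves the three upper bounds. The lower bound in part 3 comes from Theorem 4. $\square$

## Appendix C: An Entropic Welch Bound

**Lemma 8.** Let $(k,M,K)/N\to(d,\delta,\bar\gamma)$ with $0<d<\delta<\bar\gamma$. Fix $\eta>0$ and $v\in(0,1)$. Let $V$ be a random element that determines an $M\times K$ matrix $\mathbf A$ with i.i.d. $\mathcal N(0,1/M)$ entries. Let $\boldsymbol\theta$ and $\mathbf e$ be standard Gaussian vectors, and let $T$ be a uniform $k$-subset of $\{1,\dots,K\}$, with $V,\boldsymbol\theta,\mathbf e,T$ independent.

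Let $W$ be a finite-valued function of $(\mathbf A\boldsymbol\theta+\sqrt\eta\,\mathbf e,V)$ such that $\operatorname{mmse}(\boldsymbol\theta_T|W,\boldsymbol\theta_{T^c},T,V)\le kv$. Then
$$\liminf_{N\to\infty}\frac1NH(W|\boldsymbol\theta_{T^c},T,V)\ge\frac d2\ln\frac{G(\delta)}{v\,G(\bar\gamma)}-Cv^{1/3},$$
where $C$ depends only on $d,\delta,\bar\gamma$.

*Proof.* Constants $C_\eta$ and terms $o(\cdot)$, $O(\cdot)$ may depend on $\eta$ and $v$. Constants $C$ may not.

**Step 1: entropy increments.** Take an independent uniform ordering $\pi$ of the coordinates, and let $S_m$ consist of all but the first $m$. Put
$$g_m=h(\theta_{\pi(m)}|\boldsymbol\theta_{S_m},W,V,\pi).$$
The chain rule gives $h(\boldsymbol\theta_T|\boldsymbol\theta_{T^c},W,T,V)=\sum_{m=1}^kg_m$. The hypothesis gives $g_k\le\frac12\ln(2\pi ev)$. By symmetry, as for the second differences in [20],
$$c_m:=g_{m+2}-g_{m+1}=I(\theta_{\pi(m+1)};\theta_{\pi(m+2)}|\boldsymbol\theta_{S_{m+2}},W,V,\pi)\ge0 .$$
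Since the entropy of $W$ dominates its mutual information with $\boldsymbol\theta_T$,
$$H(W|\boldsymbol\theta_{T^c},T,V)\ge\frac k2\ln\frac1v+\sum_{m=0}^{k-2}(m+1)c_m .\tag{8}$$
We will prove that, uniformly over all but $o(N)$ indices $m\le k-2$,
$$Nc_m\ge\frac N2\Big(\frac1{M-m}-\frac1{K-m}\Big)-Cv^{1/3}-o(1).\tag{9}$$
The lemma then follows from (7) and (8).

**Step 2: scores.** Let $\mathbf b=\eta^{-1/2}\mathbf A^{\mathsf T}\mathbf e-\boldsymbol\theta$. Given $V$, the Gaussian variable $b_i$ is uncorrelated with $\mathbf A\boldsymbol\theta+\sqrt\eta\,\mathbf e$ and with every $\theta_j$, $j\ne i$. Its covariance with $\theta_i$ is $-1$. Let $\mathcal F_S$ be generated by $(\boldsymbol\theta_S,W,V)$. Gaussian conditioning gives
$$\mathbb E[b_i|\mathcal F_S]=0,\qquad\mathbb E[b_i\theta_i|\mathcal F_S]=-1\qquad(i\notin S).\tag{10}$$
Define $\mathbf s^S=\mathbb E[\mathbf b|\mathcal F_S]$. This is the classical representation of a score as a conditional expectation. The vector $\mathbf s^S$ is supported on $S$.

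The numbers $u_m=\mathbb E\|\mathbf s^{S_m}\|^2$ decrease from $u_0\le K(1+1/\eta)$. Put $p=N^{-1/8}$ and $m'=\lceil2pK\rceil$. Call $m$ *regular* if
$$u_m-u_{m+1}\le N^{1/16}\quad\text{and}\quad u_m-u_{m+m'}\le N^{15/16}.$$
By telescoping, only $O(N^{15/16})$ indices fail to be regular. By compactness, it suffices to prove (9) along regular indices for which $m/N$ converges.

Fix such a sequence. Write $S=S_m$, $n=K-m$ and $\mathbf s=\mathbf s^S$. Let $\Lambda$ contain each element of $S$ independently with probability $p$. Orthogonality of martingale increments and $\mathbb P(|\Lambda|>m')\to0$ give
$$\mathbb E\sum_{j\in S}\|\mathbf s-\mathbf s^{S\setminus j}\|^2\le nN^{1/16},\qquad\mathbb E\|\mathbf s-\mathbf s^{S\setminus\Lambda}\|^2=o(N).\tag{11}$$

**Step 3: a test matrix.** Let $\boldsymbol\Pi$ project $\mathbb R^S$ onto $\{\mathbf A_S^{\mathsf T}\boldsymbol\xi:\mathbf A_{S^c}^{\mathsf T}\boldsymbol\xi=0\}$. This subspace is uniformly distributed and has dimension $M-m=\beta n$, with $\beta$ bounded away from $0$ and $1$. Let $\boldsymbol\Xi$ have zero diagonal and off-diagonal entries $\Pi_{ij}^2-\beta(1-\beta)/n$.

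There is an event $\mathcal G$, determined by $(\mathbf A,S)$ and of probability tending to one, on which
$$\|\mathbf A\|,\ \|\mathbf A_{S^c}^\dagger\|\le C,\qquad\max_{i,j}|\Pi_{ij}-\beta1_{i=j}|\le N^{-1/3},\qquad\|\boldsymbol\Xi\|=o(1).\tag{12}$$
The first bound is standard. The second follows from concentration on the special orthogonal group [21], which makes $\sqrt n(\Pi_{ij}-\beta1_{i=j})$ uniformly sub-Gaussian.

For the third, expand $\mathbb E\operatorname{tr}\boldsymbol\Xi^4$. Terms with a repeated index total $O(1/n)$. The others total at most $n^4|\mathbb E\,\Xi_{12}\Xi_{23}\Xi_{34}\Xi_{41}|$. A $4\times4$ corner of $\boldsymbol\Pi$ has the law of
$$(\mathbf W_1+\mathbf W_2)^{-1/2}\mathbf W_1(\mathbf W_1+\mathbf W_2)^{-1/2},$$
for independent Wishart matrices with $\beta n$ and $(1-\beta)n$ degrees of freedom. By the central limit theorem, its entries above the diagonal, multiplied by $\sqrt n$, converge to independent centered Gaussians of variance $\lim\beta(1-\beta)$. Their moments converge too. Hence $\mathbb E\operatorname{tr}\boldsymbol\Xi^4\to0$.

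The score is close to the range of $\boldsymbol\Pi$. To see this, put $\boldsymbol\xi=\eta^{-1/2}\mathbb E[\mathbf e|\mathcal F_S]$ and $\bar{\boldsymbol\theta}=\mathbb E[\boldsymbol\theta|\mathcal F_S]$. Then
$$\mathbf s=\mathbf A_S^{\mathsf T}\boldsymbol\xi-\bar{\boldsymbol\theta}_S,\qquad\mathbf A_{S^c}^{\mathsf T}\boldsymbol\xi=\bar{\boldsymbol\theta}_{S^c}.$$
Subtracting $(\mathbf A_{S^c}^\dagger)^{\mathsf T}\bar{\boldsymbol\theta}_{S^c}$ from $\boldsymbol\xi$ shows that $\|\mathbf s-\boldsymbol\Pi\mathbf s\|\le C\|\bar{\boldsymbol\theta}\|$ on $\mathcal G$. Thus
$$\mathbb E\big[\|\mathbf s-\boldsymbol\Pi\mathbf s\|^2;\mathcal G\big]\le CN,\tag{13}$$
with a constant independent of $\eta$.

**Step 4: one pair of coordinates.** In this step, condition on $(V,S)$ in $\mathcal G$. By Jensen's inequality, every score coordinate is sub-Gaussian with constant $C_\eta$. For distinct $i,j\in S$, put
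$$I_{ij}=I(\theta_i;\theta_j|\mathcal F_{S\setminus\{i,j\}}),\qquad\phi_i=s_i^{S\setminus j},\qquad\phi_j=s_j^{S\setminus i},$$
and let $\Delta_{ij}=\mathbb E(s_i-\phi_i)^2+\mathbb E(s_j-\phi_j)^2$. Let $\lambda\in[0,1/\beta]$ be $\mathcal F_{S\setminus\{i,j\}}$-measurable.

Let $\mathbb E'$ refer to the law with the same conditional marginals under which $\theta_i,\theta_j$ are independent given $\mathcal F_{S\setminus\{i,j\}}$. The variational formula for relative entropy gives $I_{ij}\ge\mathbb EF-\mathbb E'(e^F-1)$. Take $F=-\lambda\Pi_{ij}\phi_i\phi_j$. By (10), $\mathbb E'F=0$. Since $|\Pi_{ij}|\le N^{-1/3}$, Taylor expansion gives, for large $N$,
$$I_{ij}\ge-\Pi_{ij}\mathbb E[\lambda\phi_i\phi_j]-\tfrac12\Pi_{ij}^2\,\mathbb E'[\lambda^2\phi_i^2\phi_j^2]-C_\eta|\Pi_{ij}|^3 .$$

For the first term, (10) gives $\mathbb E[\lambda\phi_is_j]=\mathbb E[\lambda s_i\phi_j]=0$. Therefore
$$-\mathbb E[\lambda\phi_i\phi_j]=\mathbb E[\lambda s_is_j]-\mathbb E[\lambda(s_i-\phi_i)(s_j-\phi_j)],$$
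and the last expectation has modulus at most $C\Delta_{ij}$.

In the second term, replacing $\mathbb E'$ by $\mathbb E$ changes the expectation by at most $C_\eta\sqrt{I_{ij}}$. This follows from Cauchy–Schwarz, because squared Hellinger distance is at most relative entropy. Replacing $\phi_i,\phi_j$ by $s_i,s_j$ then changes it by at most $C_\eta\sqrt{\Delta_{ij}}$. Using $\Pi_{ij}^2\sqrt x\le|\Pi_{ij}|(\Pi_{ij}^2+x)$, we obtain
$$I_{ij}\ge\mathbb E\big[\lambda\Pi_{ij}s_is_j-\tfrac12\lambda^2\Pi_{ij}^2s_i^2s_j^2\big]-C_\eta N^{-1/3}\big(\Pi_{ij}^2+\Delta_{ij}+I_{ij}\big).\tag{14}$$

**Step 5: summing over pairs.** The best $\lambda$ depends on $\|\mathbf s\|$, which need not concentrate. We estimate that norm from the coordinates outside $\Lambda$. Put $\kappa=v^{-1/3}$ and, for $S'\subset S$,
$$q^{S'}=\frac{\|\mathbf s^{S'}\|^2}n,\qquad\lambda^{S'}=\frac1{\beta\max\{q^{S'},\kappa\}} .$$
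Write $q=q^S$. For $\nu=1,2$, define
$$\Sigma_\nu=\sum_{i\ne j\in S}(\Pi_{ij}s_is_j)^\nu,\qquad\Sigma_\nu^\Lambda=p^{-2}\sum_{i\ne j\in\Lambda}(\Pi_{ij}s_is_j)^\nu .$$

Apply (14) with $\lambda=\lambda^{S\setminus\Lambda}$ to all ordered pairs in $\Lambda$. Sum, divide by $p^2$, and average. We have $\mathbb E\sum_{i\ne j}I_{ij}=n(n-1)c_m$ and $\sum\Pi_{ij}^2\le n$, while (11) bounds $\mathbb E\sum\Delta_{ij}$ by $2nN^{1/16}$. Hence
$$(1+o(1))n^2c_m\ge\mathbb E\big[\lambda^{S\setminus\Lambda}\Sigma_1^\Lambda-\tfrac12(\lambda^{S\setminus\Lambda})^2\Sigma_2^\Lambda;\mathcal G\big]-o(N).\tag{15}$$

We now remove $\Lambda$. For a symmetric array $(a_{ij})$ with zero diagonal, the variance of $\sum_{i,j\in\Lambda}a_{ij}$ is at most $4\sum_i(\sum_ja_{ij})^2+2\sum_{i,j}a_{ij}^2$. Also, $\|\boldsymbol\Pi-\operatorname{diag}\boldsymbol\Pi\|\le1$ and $\sum_j\Pi_{ij}^2\le1$. So, over the choice of $\Lambda$, the variable $\Sigma_\nu^\Lambda$ has mean $\Sigma_\nu$ and variance at most $6p^{-4}n\|\mathbf s\|_\infty^{4\nu}$. By sub-Gaussianity, the expectation of this bound on $\mathcal G$ is $O(N^{3/2}\ln^4N)$. Replacing $\Sigma_\nu^\Lambda$ by $\Sigma_\nu$ in (15) thus costs $o(N)$.

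Next, $\lambda^{S'}$ is a bounded Lipschitz function of $\sqrt{q^{S'}}$. By (11), $\lambda^{S\setminus\Lambda}-\lambda^S\to0$ in $L^2$. Moreover $|\Sigma_\nu|\le\sum_is_i^{2\nu}$, whose $L^2$ norm on $\mathcal G$ is $O(N)$. Replacing $\lambda^{S\setminus\Lambda}$ by $\lambda^S$ therefore also costs $o(N)$.

On $\mathcal G$, (12) gives
$$\Sigma_1=\|\boldsymbol\Pi\mathbf s\|^2-\sum_i\Pi_{ii}s_i^2\ge(1-\beta-N^{-1/3})nq-\|\mathbf s-\boldsymbol\Pi\mathbf s\|^2,$$
$$\Sigma_2\le\beta(1-\beta)nq^2+o(1)\sum_is_i^4 .$$
Let $w=\min\{q/\kappa,1\}$. Then $\lambda^Sq=w/\beta$ and $w-w^2/2\ge\frac12 1_{q\ge\kappa}$. Using (13) and $\lambda^S\le1/(\beta\kappa)$, we arrive at
$$(1+o(1))n^2c_m\ge n\,\frac{1-\beta}{2\beta}\,\mathbb P(q\ge\kappa)-\frac{CN}\kappa-o(N).\tag{16}$$

**Step 6: small distortion forces a large score.** For $i\in S$, let $\rho_i=\theta_i-\mathbb E[\theta_i|\mathcal F_{S\setminus i}]$. Only $m+1\le k$ coordinates are hidden here, so $\mathbb E\sum_i\rho_i^2\le nv$.

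Let $\psi^{S'}=\min\{1,(2-\sqrt{q^{S'}/\kappa})_+\}$. By (10), for each fixed $S$ and $i\in S$,
$$\mathbb E\psi^{S\setminus i}=-\mathbb E[\psi^{S\setminus i}s_i\rho_i].$$
Average over $i$ and $S$. The products $s_i\rho_i$ have bounded second moments. By (11), we may therefore replace $\psi^{S\setminus i}$ by $\psi^S$ on both sides at cost $o(1)$. Since $(\psi^S)^2q\le4\kappa$, Cauchy–Schwarz gives
$$\mathbb P(q<\kappa)\le\mathbb E\psi^S\le2\sqrt{\kappa v}+o(1)=2v^{1/3}+o(1).$$
Insert this into (16) and use $\frac{1-\beta}{n\beta}=\frac1{M-m}-\frac1{K-m}$. This proves (9). $\square$

## Appendix D: Proof of Theorem 6

Rescale so that $\sigma_{\mathsf I,1}=1$. Then $d=\gamma_{\mathsf I,1}$ and $h(X|\tau,Y)=\frac d2\ln(2\pi e)$.

The $\mathcal N(0,\sigma_{\mathsf C}^2)$ density is at least $1/\sigma_{\mathsf C}$ times the standard Gaussian density. We may therefore generate each common amplitude by first tossing a coin. With probability $1/\sigma_{\mathsf C}$ the coordinate is *marked* and its amplitude is standard Gaussian. Otherwise the amplitude is drawn from the remaining density.

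Put $k=\lfloor dN-N^{2/3}\rfloor$ and $K=k+\lfloor(\bar\gamma-d)N-N^{2/3}\rfloor$. Let $E$ be the event that $\boldsymbol\theta_{\mathsf I,1}$ has at least $k$ nonzero entries and that at least $K-k$ coordinates are marked. Then $\mathbb P(E)\to1$.

On $E$, choose uniformly a set $T$ of $k$ innovation coordinates and a set $S$ of $K-k$ marked coordinates. Put $\Omega=S\cup T$. Let $V$ consist of $\mathbf A$, $\Omega$, and all source variables and coins outside $\Omega$.

Condition on $E$. By exchangeability, given $V$, the set $T$ is a uniform $k$-subset of $\Omega$. The vector $\boldsymbol\theta_{1,\Omega}$ is standard Gaussian and independent of $T$. The matrix $\mathbf A_\Omega$ has i.i.d. Gaussian entries. The measurement equals $\mathbf A_\Omega\boldsymbol\theta_{1,\Omega}+\sqrt\eta\,\mathbf e_1$ plus a function of $V$, and the support of $\boldsymbol\theta_1$ is also a function of $V$. So the oracle encoder has the form required by Lemma 8.

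Given $(\boldsymbol\theta_{1,S},T,V)$, the only further information in $(\tau^N,Y^N)$ is the second innovation on $T$. It is independent of $(\boldsymbol\theta_{1,T},\mathbf e_1)$, which has two consequences. A scheme with distortion at most $D$ satisfies the hypothesis of Lemma 8 for any $v\in(D/d,1)$ and large $N$. Furthermore,
$$H(W|\tau^N,Y^N,\mathbf A)\ge\mathbb P(E)\,H(W|\boldsymbol\theta_{1,S},T,V,E).$$

Combine this with (3) and Lemma 8 along any sequence of such schemes, and let $v\downarrow D/d$. We obtain
$$r\ge r^\star(D)+\frac d2\ln\frac{G(\delta)}{G(\bar\gamma)}-\epsilon(D)-C(D/d)^{1/3}.$$
The last two terms vanish as $D\to0$, uniformly in $\eta>0$. $\square$
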